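\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathbb R}
\def\Pc{\mathcal P}
\def\Kc{\mathcal K}
\def\V{\mathcal V}
\newcommand{\ab}{\mathbf a}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\g}{\mathbf g}
\newcommand{\ub}{\mathbf u}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Cb}{\mathbf C}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Tb}{\mathbf T}
\newcommand{\Ub}{\mathbf U}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
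\newcommand{\Y}{\mathbf Y}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\0}{\mathbf 0}
\newcommand{\1}{\mathbf 1}
\newcommand{\eig}{\gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Efficient exact designs in heteroscedastic models with prescribed covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the allocation of treatments to $n$ units with given covariates in an additive model of rank $p$, where the variances depend on the treatments. We prove that for $n>p$, any approximate design can be replaced by an exact design on the same units whose moment matrix is at least $(1-\frac{p}{32n})(1-\sqrt{p/n})^2$ times as large in the Loewner ordering. This bounds the efficiency for all information functions and all systems of interest at once, with no assumption on the covariates or on the variance ratios. Apart from the first factor, the bound is asymptotically the best possible even for experiments in which all design points can be chosen freely. For $v\ge2$ treatments and $q\gg v$ covariates, we show that the worst-case loss is $(1+o(1))\sqrt{q/n}$. We also give a polynomial-time exchange algorithm whose loss is at most $\frac52\sqrt{p/n}$.
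\end{abstract}

\section{Introduction}

An experimenter can usually choose the treatment for each unit, but not the ages of the patients, the positions of the plots or the time trend. An approximate design for such an experiment divides every unit among several treatments, whereas in the actual experiment each unit receives only one. The approximate theory is useful to the extent that this difference is small.

Following \cite{Atkinson15}, \cite{Rosa19} studied models with treatment effects, covariate effects and treatment-dependent variances. He obtained product designs that are optimal for eigenvalue-based criteria, and he reduced their supports by linear programming (cf.\ \cite{RosaHarman16}) so that they could be rounded. The efficiencies of the rounded designs were evaluated in examples. In his Example 3, which allows one trial at each time point, he pointed out that the standard rounding methods, such as that of \cite{PukelsheimRieder92}, do not apply. Designs with prescribed covariates are known as marginally restricted (\cite{CookThibodeau}, \cite{Nachtsheim}). Under heteroscedasticity, the optimal ones need not be product designs (see Example \ref{exNonProd}), so a general rounding result has to cover arbitrary approximate designs.

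Rounding is well understood when the design points can be chosen freely. For $p$ parameters and $n$ trials, \cite{AllenZhu} showed that the loss is $O(\sqrt{p/n})$ in the Loewner ordering, and \cite{LWZ} obtained the factor $(1-\sqrt{(p-1)/n})^2$. These methods may omit some units and use others repeatedly. Using every unit exactly once is a partition constraint. For general partition constraints there are approximation algorithms for $D$-optimality (e.g., \cite{NikolovSingh}) and for $E$-optimality in fixed dimension (\cite{BrownEA}), but the $A$- and $E$-optimality problems are hard to approximate (\cite{BansalXu}). Results of the Kadison--Singer type (\cite{MSS2}, \cite{EzeunalaJiang}) do allow one choice per unit. However, their error terms depend on the leverages, and a single outlying unit can make them uninformative.

In this paper, we show that in additive models with treatment-dependent variances, prescribing the covariates costs almost nothing in the worst case. In Section \ref{sMain}, we prove that every approximate design can be rounded, keeping all the units, with the factor
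$$\Big(1-\frac{p}{32n}\Big)\Big(1-\sqrt{\frac pn}\Big)^2,$$
and that $(1-\sqrt{p/n})^2$ cannot be asymptotically exceeded even without any restrictions. To our knowledge, no bound depending only on $p/n$ was previously available for this problem. In Section \ref{sFew}, we determine the sharp constant for few treatments and many covariates. Section \ref{sAlg} provides an algorithm, and Section \ref{sExamples} gives some examples.

Like \cite{LWZ}, we use the interlacing families of \cite{MSS2}. The main new step is the choice of the sampling probabilities. Instead of taking them from the approximate design, we choose them by a fixed-point argument, so that every unit randomizes only among the treatments that are best for it. Additivity then implies that the random part of the contribution of any unit is no larger than the entire contribution of the least informative unit. This inequality takes the place of a bound on the leverages.

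\subsection{Notation}

We write $\e_i$ for the $i$th unit vector, $\1$ for a vector of ones and $\I$ for the identity matrix. The Loewner ordering is denoted by $\succeq$, the smallest eigenvalue by $\eig_{\min}$ and the adjugate by $\adj$. Let $P$ be a polynomial in the entries of a symmetric matrix. Then $D_\B P$ is its derivative in the direction $\B$, and $\nabla P$ is the symmetric matrix satisfying $D_\B P=\tr(\B\nabla P)$ for all symmetric $\B$. In particular, $\nabla\det=\adj$.

\subsection{The model}

The response of unit $k\in\{1,\ldots,n\}$ to treatment $i\in\{1,\ldots,v\}$ is
\begin{equation}\label{eModel}
y(i,k)=\ab^T(i)\tau+\mu+\g^T(k)\beta+\varepsilon(i,k),
\end{equation}
where the covariates $\g(k)\in\R^q$ are given. The errors are centered and uncorrelated, with variances proportional to $1/\lambda_i$ for known $\lambda_i>0$. The model of \cite{Rosa19} is obtained for $\ab(i)=\e_i$. We allow arbitrary vectors $\ab(i)$, so that $i$ may also specify a dose or the levels of those covariates that can be controlled.

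Let $\f(i,k)=(\ab^T(i),1,\g^T(k))^T$ and $\theta=(\tau^T,\mu,\beta^T)^T$. Let $p_1$ be the dimension of the span of the differences $\ab(i)-\ab(j)$, and let $p_2$ be that of the vectors $(1,\g^T(k))^T$. The regressors $\f(i,k)$ then span a space of dimension $p=p_1+p_2$. For $\ab(i)=\e_i$, we have $p_1=v-1$ and $p_2\le q+1$.

A \emph{design} is a nonnegative function $\xi$ such that $\sum_i\xi(i,k)=1/n$ for each $k$. It is \emph{exact} if each unit $k$ receives a single treatment $i_k$. The moment matrix is $\M(\xi)=\sum_{i,k}\xi(i,k)\lambda_i\f(i,k)\f^T(i,k)$. We study the \emph{rounding factor}
$$t^*(\xi)=\max\{t \ \vert\ \M(\xi_e)\succeq t\M(\xi)\text{ for some exact design }\xi_e\}.$$
The information matrix $\N_\A$ for a system $\A^T\theta$ is an isotonic and positively homogeneous function of the moment matrix, and information functions $\Phi$ have the same two properties (\cite{puk}, Chapters 3 and 5). Hence, a single exact design satisfies $\Phi(\N_\A(\xi_e))\ge t^*(\xi)\Phi(\N_\A(\xi))$ for all $\A$ and all $\Phi$.

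In proving lower bounds on $t^*(\xi)$, we may assume that $\M(\xi)$ has rank $p$. Otherwise, we mix $\xi$ with the uniform design and pass to the limit, using the fact that there are finitely many exact designs. We then choose coordinates in the span of the regressors so that $n\M(\xi)=\I_p$. In these coordinates, $\sqrt{\lambda_i}\f(i,k)$ has the form
$$\x_{ik}=\sqrt{\lambda_i}(\ab_i+\z_k)\in\R^p.$$
The differences $\ab_i-\ab_j$ span a subspace $\V$ of dimension $p_1$. Because of the constant term, no $\ab_i+\z_k$ lies in $\V$.

For a probability vector $w$ on the treatments, let $\lambda(w)=\sum_iw_i\lambda_i$ and $\bar\ab(w)=\sum_iw_i\lambda_i\ab_i/\lambda(w)$. Expanding around $\bar\ab(w)$ gives
\begin{equation}\label{eDecomp}
\Cb_k(w):=\sum_iw_i\x_{ik}\x_{ik}^T=\Sig(w)+\ub_k(w)\ub_k^T(w),
\end{equation}
where
$$\Sig(w)=\sum_iw_i\lambda_i(\ab_i-\bar\ab(w))(\ab_i-\bar\ab(w))^T,\qquad \ub_k(w)=\sqrt{\lambda(w)}\,(\bar\ab(w)+\z_k).$$
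The matrix $\Sig(w)$ does not depend on $k$, and its columns lie in $\V$. Our normalization reads $\sum_k\Cb_k(n\xi(\cdot,k))=\I$.

\subsection{Expected determinants}

Let $\Pc$ be the set of nonzero polynomials on symmetric $p\times p$ matrices that are obtained from $\det$ by finitely many operators $D_\B$ and $1+D_\B$ with $\B\succeq\0$. Since $\adj(\X+y\ub\ub^T)\ub=\adj(\X)\ub$, every $P\in\Pc$ satisfies
\begin{equation}\label{eRankOne}
\nabla P(\X+y\ub\ub^T)\ub=\nabla P(\X)\ub,\qquad y\in\R.
\end{equation}
In particular, $P$ is affine in the direction $\ub\ub^T$. Let $\Kc(P)$ be the set of real symmetric $\X$ such that $P(\X+s\I)\ne0$ for all $s\ge0$. The following facts on stable polynomials are standard (cf.\ \cite{Garding}, \cite{MSS2}); we include a short proof.

\begin{lemma}\label{lStable}
Let $P\in\Pc$, let $\X$ be real, and let $\B,\B'\succeq\0$ and $\Cb\succ\0$.

(i) The polynomial $s\mapsto P(\X+s\Cb)$ has the same degree as $P$, a positive leading coefficient and only real zeros $s_j$. Moreover, $(D_\B P/P)(\X+s\Cb)=\sum_jc_j/(s-s_j)$ for some $c_j\ge0$.

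(ii) The set $\Kc(P)$ is open, and $P$ is positive on it and zero on its boundary. If $\X\in\Kc(P)$, then all iterated derivatives of $P$ in nonnegative definite directions are nonnegative at $\X$. Furthermore, $\X+\B\in\Kc(P)$, $\X\in\Kc((1+D_\B)P)$, and $\X\in\Kc(D_\B P)$ unless $D_\B P\equiv0$.

(iii) On $\Kc(P)$, we have $P\cdot D_\B D_{\B'}P\le D_\B P\cdot D_{\B'}P$.
\end{lemma}

\begin{proof}
The determinant has no zeros in the domain $\mathcal T$ of complex symmetric matrices with positive definite imaginary part. Suppose that $P$ has none. For $\Y\in\mathcal T$, all zeros of $z\mapsto P(\Y+z\B)$ lie in the open lower half-plane, so $\mathrm{Im}(D_\B P/P)\le0$ on $\mathcal T$. By the open mapping theorem, $D_\B P/P$ takes a real value in $\mathcal T$ only if it is constant, that is, only if $D_\B P\equiv0$. By induction, no member of $\Pc$ has a zero in $\mathcal T$.

It follows that the zeros $s_j$ are real. The top-degree part $P_0$ of $P$ is an iterated derivative of $\det$ and belongs to $\Pc$. We have $P_0(\Cb)\ge0$ by the Cauchy--Binet formula and $P_0(\mathrm i\Cb)\ne0$, so $P_0(\Cb)>0$. The real rational function in (i) vanishes at infinity and has a nonpositive imaginary part in the upper half-plane. Its poles are therefore simple with positive residues, which proves (i).

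The first sentence of (ii) follows from the continuity of zeros. The claim on $\Kc(D_\B P)$ follows from (i) with $\Cb=\I$, and iterating it shows that the derivatives are nonnegative. The other two claims then follow, the first of them by Taylor's formula. For (iii), divide $\mathrm{Im}(D_\B P/P)(\X+\mathrm i\delta\B')\le0$ by $\delta$ and let $\delta\downarrow0$. This proves the claim for $\B'\succ\0$, and the general case follows by continuity.
\end{proof}

Let $\pi=(\pi_1,\ldots,\pi_n)$ consist of probability vectors on the treatments. Draw $i_k$ from $\pi_k$ independently, and let $\Sb=\sum_k\x_{i_kk}\x_{i_kk}^T$. Because the determinant is affine in rank-one directions,
$$P_\pi(\X):=\mathrm E\det(\X+\Sb)=\prod_{k=1}^n(1+D_{\Cb_k(\pi_k)})\det(\X),$$
and hence $P_\pi\in\Pc$. By Theorem 4.5 of \cite{MSS2} and Theorem 2.7 of \cite{MSS3}, a sum of independent, finitely supported random matrices $\x\x^T$ has an outcome whose smallest eigenvalue is at least the smallest zero of its expected characteristic polynomial. In our notation,
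\begin{equation}\label{eMSS}
-t\I\in\Kc(P_\pi)\quad\text{implies}\quad t^*(\xi)\ge t.
\end{equation}

\section{Efficient exact designs}
\label{sMain}

We first choose $\pi$. The construction involves a parameter $c\in(0,1]$, which will be equal to $1$ in this section and smaller in Section \ref{sFew}. For $-t\I\in\Kc(P_\pi)$, let
$$\W=(\nabla P_\pi/P_\pi)(-t\I).$$
Since $D_{\ub\ub^T}P_\pi\not\equiv0$ for $\ub\ne\0$, Lemma \ref{lStable}(ii) gives $\W\succ\0$. Let $\Tb$ be the linear map that is the identity on $\V$ and multiplication by $c$ on the $\W$-orthogonal complement of $\V$. Then $\Hb=\W\Tb$ is symmetric, $c\W\preceq\Hb\preceq\W$ and $\tr\Tb=p_1+cp_2$.

\begin{lemma}\label{lFixed}
For any $c\in(0,1]$ and $\nu>0$, there exist $\pi$ and $t$ with $-t\I\in\Kc(P_\pi)$ such that the numbers $G_k=\tr(\Hb\Cb_k(\pi_k))$ satisfy
\begin{equation}\label{eEquil}
G_k=\max_i\x_{ik}^T\Hb\x_{ik}\quad(k=1,\ldots,n),\qquad \frac1n\sum_kG_k=\nu.
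\end{equation}
\end{lemma}

\begin{proof}
Let $r_1\le\cdots\le r_p$ be the zeros of $r\mapsto P_\pi(-r\I)$. Then $\tr\W=\sum_j1/(r_j-t)$. For each $L>0$, there is thus a unique $t<r_1$ with $\tr\W=L$, and this $t$ and the corresponding $\Hb$ are continuous in $(\pi,L)$. Let $\Gamma=\sum_k\max_i\x_{ik}^T\Hb\x_{ik}$ and $C=\sum_k\max_i\x_{ik}^T\x_{ik}$. The normalization gives
\begin{equation}\label{eTrace}
cL\le\tr\Hb\le\Gamma\le CL.
\end{equation}
Restrict $L$ to $[n\nu/C,n\nu/c]$. To $(\pi,L)$, assign the set of all $(\pi',L')$ such that $L'=n\nu L/\Gamma$ and each $\pi'_k$ is supported on the maximizers of $i\mapsto\x_{ik}^T\Hb\x_{ik}$. This correspondence maps a compact convex set into itself, has nonempty convex values and has a closed graph. By Kakutani's theorem it has a fixed point, which satisfies \eqref{eEquil}.
\end{proof}

Fix such $\pi$ and $t$, and write $P=P_\pi$, $\Cb_k=\Cb_k(\pi_k)$, $\Sig_k=\Sig(\pi_k)$ and $\ub_k=\ub_k(\pi_k)$. Any unit $l$ could use the probabilities $\pi_k$, so \eqref{eEquil} gives $G_l\ge\tr(\Hb\Cb_l(\pi_k))$. Together with \eqref{eDecomp} and $\Tb\Sig_k=\Sig_k$, this yields the key inequality
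\begin{equation}\label{eKey}
\sigma_k:=\tr(\W\Sig_k)\le m:=\min_lG_l\le\nu,\qquad k=1,\ldots,n.
\end{equation}

Let $Q_k$ be the expected determinant with unit $k$ omitted, so that $P=(1+D_{\Cb_k})Q_k$. Take expectations in $\adj(\Sb-t\I)(\Sb-t\I)=\det(\Sb-t\I)\I$. By \eqref{eRankOne}, the vector $\adj(\Sb-t\I)\x_{i_kk}$ does not change if unit $k$ is removed from $\Sb$. Independence therefore gives
$$\sum_k(\nabla Q_k/P)\,\Cb_k-t\W=\I,$$
where the polynomials are evaluated at $-t\I$. Let $F_k=\tr(\Tb^T(\nabla Q_k/P)\Cb_k)$, and let $\bar F$ be the average of the $F_k$. Multiplying by $\Tb^T$ and taking traces, we obtain $n\bar F=p_1+cp_2+t\tr\Hb$. Moreover, $0<\tr\Hb\le n\nu$ by \eqref{eTrace}. Hence, \eqref{eMSS} implies
\begin{equation}\label{eMaster}
t^*(\xi)\ge\frac1\nu\Big(\bar F-\frac{p_1+cp_2}{n}\Big),
\end{equation}
which is trivial if the right-hand side is not positive.

It remains to show that $F_k$ is not much smaller than $G_k$. The next lemma gives a bound that is \emph{linear} in these two quantities, so that it can be averaged however large the individual $G_k$ are. The lemma allows $Q(\X)\le0$, as may happen for units of high leverage.

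\begin{lemma}\label{lUnit}
Let $Q\in\Pc$ have degree $p$, let $\Cb=\Sig+\ub\ub^T$ with $\Sig\succeq\0$, let $P=(1+D_\Cb)Q$ and let $\X\in\Kc(P)$. Denote the values of $D_\Cb Q/P$, $D_\Cb P/P$ and $D_{\Sig}P/P$ at $\X$ by $F$, $G$ and $\sigma$, respectively. If $\sigma\le m\le G$, then
$$\frac{G-m}{1+m}\le(1+\kappa)\big(1-(1-F)(1+m)\big),\quad\text{where }\kappa=\frac{\vartheta^2}{1+2\vartheta},\ \ \vartheta=\frac m{1+m}.$$
\end{lemma}

\begin{proof}
We may assume that $\Cb\succ\0$. Indeed, if $\Sig$ is replaced by $\Sig+\epsilon\I$ for a small $\epsilon>0$, then $\X$ remains in $\Kc(P)$, and $m$ can be adjusted so that all the quantities converge as $\epsilon\to0$.

Let $\chi(s)=Q(\X+s\Cb)$. For $s\ge0$, we have $\chi(s)+\chi'(s)=P(\X+s\Cb)>0$. Thus $e^s\chi(s)$ has a positive derivative on $[0,\infty)$, and $\chi$ has at most one nonnegative zero, counting multiplicity. Let $s_1=-y$ be the largest zero and let $s_j=-1/\varphi_j$, $j\ge2$, be the others. Up to a positive factor,
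$$\chi(s)=(s+y)\prod_{j=2}^p(1+\varphi_js),\qquad\varphi_j>0,\quad y\varphi_j\le1.$$
Denote $\rho=\sum_j\varphi_j$, $d=\sum_j\varphi_j^2\le\rho^2$, $\Delta=\chi(0)+\chi'(0)=1+y(1+\rho)>0$ and $b=1-F=y/\Delta$. Note that $1/\Delta=1-b(1+\rho)$.

Let $\chi_j=\chi/(s-s_j)$ and $\zeta_j=(\chi_j(0)+\chi_j'(0))/\Delta$. Then
$$\zeta_1=\frac{1+\rho}\Delta,\qquad\zeta_j=\varphi_j-b\varphi_j^2=\frac{\varphi_j+y\varphi_j(1+\rho-\varphi_j)}\Delta\le\zeta_1\quad(j\ge2).$$
Because $\sum_j\chi_j=\chi'$, we have
\begin{equation}\label{eG}
G=\sum_j\zeta_j=1+2\rho-b(1+\rho)^2-bd.
\end{equation}
By Lemma \ref{lStable}(i), $D_{\ub\ub^T}Q(\X+s\Cb)=\sum_jc_j\chi_j(s)$ with $c_j\ge0$. The top-degree part of $Q$ is $\det$, so the leading coefficients show that $\sum_jc_j=\ub^T\Cb^{-1}\ub\le1$. Therefore, $G-\sigma=\sum_jc_j\zeta_j\le\zeta_1$; that is, $\rho-bd\le\sigma\le m$.

Set $x=\rho-m$, so that $x\le bd$, and set $\omega=b(1+m)$. From \eqref{eG}, we get $b(1+G)=1-\Delta^{-2}-b^2d<1$, and hence $\omega<1$. Again by \eqref{eG},
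$$\delta:=G-m-(1+m)(1-\omega)=x\big(2-b(2+m+\rho)\big)-bd.$$
The lemma asserts that $\delta\le\kappa(1+m)(1-\omega)$.

If $b\le0$, then $x\le bd\le0$ and $\delta\le2x-bd\le0$. If $b>0$ and $x\le0$, then also $\delta\le0$, because $2-b(2+m+\rho)=1-\omega+1/\Delta>0$. Finally, let $b>0$ and $x>0$. The inequalities $2x-bd\le b\rho^2$ and $bd\ge x$ give, respectively,
$$\begin{aligned}
\delta&\le b(m^2-2x)\le(1+m)\,\omega\vartheta^2,\\
\delta&\le x(1-2\omega)-bx^2\le(1+m)\frac{(1-2\omega)_+^2}{4\omega}.
\end{aligned}$$
After division by $(1+m)(1-\omega)$, the first bound is nondecreasing in $\omega\in(0,1)$ and the second is nonincreasing. Both are equal to $\kappa$ at $\omega=1/(2+2\vartheta)$, so the smaller of them never exceeds $\kappa$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{tMain}
Let $n>p$. For any covariates, any $\lambda_1,\ldots,\lambda_v>0$ and any design $\xi$ in model \eqref{eModel}, there exists an exact design $\xi_e$ such that
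$$\M(\xi_e)\succeq\Big(1-\frac p{32n}\Big)\Big(1-\sqrt{\frac pn}\Big)^2\M(\xi).$$
\end{theorem}

\begin{proof}
Let $\alpha=\sqrt{p/n}$, and apply Lemma \ref{lFixed} with $c=1$ and $\nu=\alpha/(1-\alpha)$. By \eqref{eKey}, Lemma \ref{lUnit} applies to all the units with the same $m$, and $\vartheta\le\alpha$. Let $z=(1+\nu)/(1+m)$. Averaging over the units gives $z-1\le(1+\kappa)(1-(1-\bar F)(1+\nu)/z)$. Hence,
$$(1-\bar F)(1+\nu)\le\frac{z(2+\kappa-z)}{1+\kappa}\le1+\frac{\kappa^2}{4(1+\kappa)}=1+\frac{\vartheta^4}{4(1+\vartheta)^2(1+2\vartheta)}\le1+\frac{\alpha^3}{32},$$
where we used $(1+\vartheta)^2(1+2\vartheta)\ge(1+2\vartheta)^2\ge8\vartheta$. Since $1+\nu=1/(1-\alpha)$, it follows that $\bar F-\alpha^2\ge\alpha(1-\alpha)(1-\alpha^2/32)$. Substituting into \eqref{eMaster} completes the proof.
\end{proof}

The first factor in Theorem \ref{tMain} always exceeds $31/32$. The second one cannot be improved, even if the experimenter controls all the explanatory variables.

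\begin{proposition}\label{pSharp}
Let $n\to\infty$ and $p/n\to\alpha^2$, where $\alpha\in(0,1)$. There exist homoscedastic models \eqref{eModel} with $q=0$ in which the uniform design $\xi$ satisfies $t^*(\xi)\le(1-\alpha)^2+o(1)$.
\end{proposition}

\begin{proof}
Let $v=n^2$, and let the $\ab(i)$ be independent standard normal vectors in $\R^r$, where $r=p-1$. The leading $r\times r$ block of $\M(\xi)$ differs from $\I$ by $o(1)$ in the operator norm, in probability. For an exact design, this block is $\Sb=n^{-1}\sum_{j=1}^nm_j\ab(l_j)\ab^T(l_j)$, where the $l_j$ are distinct and the integers $m_j\ge0$ sum to $n$. Fix $x>(1-\alpha)^2$. It suffices to show that, with probability tending to one, $\eig_{\min}(\Sb)<x$ for all exact designs.

Let $\Sb'$ be obtained by setting all $m_j>\sqrt n$ to zero, so that $\Sb-\Sb'$ has rank at most $\sqrt n$. Let $\psi$ be the average of $(\sqrt x-\sqrt\eig)_+$ over the eigenvalues $\eig$ of $\Sb'$. We claim that there is a $\delta>0$ such that $\mathrm E\psi\ge2\delta$ for all large $n$ and all exact designs.

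Otherwise, $\mathrm E\psi\to0$ along a subsequence. We may assume that the empirical distribution of the truncated $m_j$ converges along it to a probability measure $T$ with mean at most $1$. By the Marchenko--Pastur theorem, in the form of Theorem 1.1 of \cite{SilversteinBai}, the spectral distribution of $\Sb'$ converges vaguely, almost surely, to a nonrandom measure whose Stieltjes transform $w(z)/\alpha^2$ satisfies
$$z=\int\frac{m}{1+mw}\,dT(m)-\frac{\alpha^2}w,\qquad\mathrm{Im}\,z>0.$$
As $\mathrm E\psi\to0$, this measure is supported in $[x,\infty)$. The equation therefore extends to real $z<x$, where $w>0$. Jensen's inequality gives $z\le1/(1+w)-\alpha^2/w\le(1-\alpha)^2$ for all $z<x$, which is a contradiction.

By Mirsky's inequality for singular values, $\psi$ is a Lipschitz function of the normal variables with constant $r^{-1/2}n^{-1/4}$. Gaussian concentration gives $\Pr(\psi<\delta)\le\exp(-\delta^2r\sqrt n/2)$. There are only $n^{2n}$ exact designs, so with probability tending to one, all of them satisfy $\psi\ge\delta$. Then $\Sb'$ has at least $\delta r/\sqrt x>\sqrt n$ eigenvalues below $x$, and hence $\eig_{\min}(\Sb)<x$.
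\end{proof}

\section{Designs with few treatments}
\label{sFew}

For small $p/n$, the loss in Theorem \ref{tMain} is about $2\sqrt{p/n}$. In clinical trials, most of the parameters typically belong to the prescribed covariates. We show that the correct constant is then $1$. The proof uses $c<1$, which requires a matrix counterpart of Lemma \ref{lUnit}.

\begin{lemma}\label{lCross}
In the setting of Lemma \ref{lUnit}, let $\ub\ne\0$ and $\sigma<1$. Let $\W=\nabla P/P$ and $\Eb=\W-\nabla Q/P$, both evaluated at $\X$, and write $|\z|^2=\z^T\W\z$. Then
$$\tr(\Eb\Sig)\le\sigma^2+\sigma|\ub|^2,\qquad\z^T\Eb\ub\le\sigma|\z||\ub|\quad\text{for all }\z\in\R^p.$$
\end{lemma}

\begin{proof}
Denote $\Ub=\ub\ub^T$, $R=D_\Ub Q$ and $\hat P=(1+D_{\Sig})Q$, so that $P=\hat P+R$. By \eqref{eRankOne}, $R$ is invariant under shifts by multiples of $\Ub$. For $s\ge0$, let $\X_s=\X+s\I$. The polynomial $R+D_{\Sig}R=D_\Ub P$ is positive at $\X_s$, so we can define the continuous functions
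$$y_s=\frac R{R+D_{\Sig}R}(\X_s),\qquad\Y_s=\X_s+y_s\Ub.$$
Because $\hat P$ is affine in the direction $\Ub$, we have $\hat P(\Y_s)=P(\X_s)$.

Suppose that $\Y_s\in\Kc(Q)$. Then $\Y_s$, and hence also $\X_s$, lies in $\Kc(R)$; in particular, $y_s>0$. For $\B\succeq\0$, Lemma \ref{lStable}(iii) gives
\begin{equation}\label{eCompare}
D_\B P(\X_s)-D_\B\hat P(\Y_s)=\frac{D_{\Sig}R\cdot D_\B R-R\cdot D_\B D_{\Sig}R}{R+D_{\Sig}R}(\X_s)\ge0.
\end{equation}
By the same part of Lemma \ref{lStable}, $(D_{\Sig}P/P)(\X_s)$ is nonincreasing in $s$. Therefore, $D_{\Sig}Q(\Y_s)\le D_{\Sig}\hat P(\Y_s)\le\sigma P(\X_s)$, which implies
$$Q(\Y_s)\ge(1-\sigma)P(\X_s)>0.$$
Since $Q$ vanishes on the boundary of $\Kc(Q)$, this bound shows that the set of all $s\ge0$ with $\Y_s\in\Kc(Q)$ is closed. The set is also open in $[0,\infty)$. It contains all large $s$, for which $\X_s\in\Kc(Q)$ and $y_s>0$. Hence, $\Y_0\in\Kc(Q)$.

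For $\B\succeq\0$, Lemma \ref{lStable} and \eqref{eCompare} now yield
$$0\le D_\B D_{\Sig}Q(\Y_0)\le D_\B D_{\Sig}\hat P(\Y_0)\le\frac{D_\B\hat P\cdot D_{\Sig}\hat P}{\hat P}(\Y_0)\le\sigma D_\B P(\X).$$
Thus, $\hat\Eb=D_{\Sig}\nabla Q(\Y_0)/P(\X)$ satisfies $\0\preceq\hat\Eb\preceq\sigma\W$. We have $\Eb=(D_{\Sig}+D_\Ub)\nabla Q(\X)/P(\X)$, so \eqref{eRankOne} gives $\Eb\ub=\hat\Eb\ub$. This proves the second inequality. For the first one, observe that $D_{\Sig}^2Q(\X)=D_{\Sig}^2Q(\Y_0)-y_0D_{\Sig}^2R(\X)\le D_{\Sig}^2Q(\Y_0)$. Consequently,
$$\tr(\Eb\Sig)=\frac{D_{\Sig}^2Q+D_{\Sig}R}P(\X)\le\tr(\hat\Eb\Sig)+\ub^T\hat\Eb\ub\le\sigma^2+\sigma|\ub|^2.$$
\end{proof}

\begin{theorem}\label{tFew}
Let $1\le p_1\le p_2$. Then every design $\xi$ in model \eqref{eModel} satisfies
$$t^*(\xi)\ge1-\frac{\big(p_1^{1/3}+p_2^{1/3}\big)^{3/2}}{\sqrt n}.$$
\end{theorem}

\begin{proof}
Write the bound as $1-\epsilon$; we may assume that $\epsilon<1$. Let
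$$c=(p_1/p_2)^{2/3},\qquad K=\frac{(1+\sqrt c)^2}{4c}\ge1,\qquad\nu=\frac\epsilon{2K}<1.$$
Then $(p_1+cp_2)/n=K\nu^2$. Take $\pi$ and $t$ from Lemma \ref{lFixed}. All norms and projections below refer to the inner product given by $\W$.

Let $h_k>0$ be the squared distance of $\ab_1+\z_k$ from $\V$, so that the squared distance of $\ub_k$ from $\V$ is $\lambda(\pi_k)h_k$. Let $e_k=c\lambda(\pi_k)h_k$, and let $d_k$ be the squared norm of the projection of $\ub_k$ on $\V$. Then $G_k=\sigma_k+d_k+e_k$, $|\ub_k|^2=d_k+e_k/c$ and $|\Tb\ub_k|^2=d_k+ce_k$. Hence,
$$|\ub_k||\Tb\ub_k|=\Big((d_k+e_k)^2+\frac{(1-c)^2}cd_ke_k\Big)^{1/2}\le(d_k+e_k)\Big(1+\frac{1-c}{2\sqrt c}\Big).$$
For $\Eb_k=\W-\nabla Q_k/P$, we have $G_k-F_k=\tr(\Eb_k\Sig_k)+(\Tb\ub_k)^T\Eb_k\ub_k$. Lemma \ref{lCross}, which applies by \eqref{eKey}, gives
\begin{equation}\label{eLoss}
G_k-F_k\le\big(\sigma_k^2+2\sigma_k(d_k+e_k)\big)+\frac{1-c}{2\sqrt c}\,\sigma_k(d_k+e_k)+\frac{1-c}c\,\sigma_ke_k.
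\end{equation}

We now average over $k$. The first term equals $2\sigma_kG_k-\sigma_k^2$, which is at most $2mG_k-m^2$ by \eqref{eKey}. Its average is therefore at most $2m\nu-m^2\le\nu^2$. In particular, the average of $\sigma_k(d_k+e_k)$ is at most $\nu^2/2$. For the last term, we use
$$G_l\ge\tr(\Hb\Cb_l(\pi_k))\ge\sigma_k+c\lambda(\pi_k)h_l.$$
If $\bar h$ is the average of the $h_l$, then $\nu\ge\sigma_k+c\lambda(\pi_k)\bar h$, and thus $\sigma_kc\lambda(\pi_k)\bar h\le\nu^2/4$. It follows that $\sigma_ke_k\le\nu^2h_k/(4\bar h)$, whose average is $\nu^2/4$. Altogether, \eqref{eLoss} yields
$$\nu-\bar F\le\nu^2\Big(1+\frac{1-c}{4\sqrt c}+\frac{1-c}{4c}\Big)=\nu^2\Big(K-\frac{(1-\sqrt c)^2}{4\sqrt c}\Big)\le K\nu^2.$$
By \eqref{eMaster}, $t^*(\xi)\ge1-2K\nu=1-\epsilon$.
\end{proof}

\begin{proposition}\label{pOutliers}
Let $v\ge2$, $1\le q<n$, $\ab(i)=\e_i$ and $\lambda_i=1$ for all $i$. Let $\g(k)=\e_k$ for $k\le q$ and $\g(k)=\0$ for $k>q$. Then the uniform design $\xi$ satisfies $t^*(\xi)\le1-\sqrt{q/n}$.
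\end{proposition}

\begin{proof}
Let $\xi_e$ be an exact design with treatments $i_k$. Let $\tau$ be uniformly distributed on the sphere given by $\1^T\tau=0$ and $\tau^T\tau=v$, so that $\mathrm E\tau_i^2=1$. Set $\mu=0$ and $\beta_k=-\sqrt{n/q}\,\tau_{i_k}$ for $k\le q$. Then $\mathrm E\,\theta^T\M(\xi)\theta=2$, whereas $\mathrm E\,\theta^T\M(\xi_e)\theta=2-2\sqrt{q/n}$.
\end{proof}

Theorem \ref{tFew} and Proposition \ref{pOutliers} determine the worst case in the model of \cite{Rosa19}. For $\ab(i)=\e_i$ and $2\le v\le q<n$,
$$\sqrt{\frac qn}\le\sup\big(1-t^*(\xi)\big)\le\Big(1+O\big((v/q)^{1/3}\big)\Big)\sqrt{\frac qn},$$
where the supremum is over all covariates, variances and designs, and the implied constant is absolute. Thus, for $v=o(q)$, no choice of the variances makes the worst-case loss asymptotically larger than in the homoscedastic model.

\section{Exchange algorithm}
\label{sAlg}

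The preceding proofs do not provide a fast construction. However, the idea behind \eqref{eKey} also applies to a version of the exchange method of \cite{Fedorov}. We shift the determinant in the spirit of the barrier method of \cite{BSS}. For related analyses of exchange methods without the marginal restriction, see \cite{MadanEA} and \cite{LauZhou}.

Suppose that $\alpha=\sqrt{p/n}\le2/5$, and let $\nu=5\alpha/8\le1/4$ and $\eta=\alpha^2/30$. Let $\xi'$ be the mixture of $\xi$ and the uniform design with weights $1-\alpha^2/100$ and $\alpha^2/100$, and choose the coordinates so that $n\M(\xi')=\I$. Starting from any exact design, repeat the following steps.
\begin{enumerate}
\item For $\Sb=\sum_k\x_{i_kk}\x_{i_kk}^T$, find $t<\eig_{\min}(\Sb)$ such that $\W=(\Sb-t\I)^{-1}$ has trace $n\nu$. If $t\ge1$, stop.
\item If a change of the treatment of one unit multiplies $\det(\Sb-t\I)$ by more than $1+\eta$, make this change. Otherwise, stop.
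\end{enumerate}

\begin{theorem}\label{tAlg}
For any covariates and variances, the algorithm stops after $O(n^{3/2}+n\log v)$ exchanges. The resulting exact design satisfies
$$\M(\xi_e)\succeq\Big(1-\frac52\sqrt{\frac pn}\Big)\M(\xi).$$
\end{theorem}

\begin{proof}
The value $t$ in Step 1 maximizes the concave function $n\nu t+\log\det(\Sb-t\I)$ over $t<\eig_{\min}(\Sb)$. Denote the maximum by $\Psi$. After an exchange, $\Sb-t\I$ has at most one nonpositive eigenvalue and a positive determinant, so it remains positive definite. Each exchange therefore increases $\Psi$ by at least $\log(1+\eta)$. The choice $t=-1$ shows that $\Psi\ge-n\nu$. On the other hand, the maximizer satisfies $t\ge-p/(n\nu)\ge-1$, and the uniform component of $\xi'$ ensures that $\sum_{i,k}\x_{ik}^T\x_{ik}\le100vn$. As long as $t<1$, we thus have $\Psi\le n\nu+p\log(100vn+1)$. This gives the bound on the number of exchanges.

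If the algorithm stops in Step 1, then $\M(\xi_e)\succeq\M(\xi')$, which suffices. Suppose that it stops in Step 2. For unit $k$, let $\x=\x_{i_kk}$, and let $\x'=\x_{jk}$ maximize $\x_{ik}^T\W\x_{ik}$ over $i$. Denote $F_k=\x^T\W\x$, $G_k=\x'^T\W\x'$ and $m=\min_lG_l$. Replacing $\x$ by $\x'$ multiplies the determinant by $(1+G_k)(1-F_k)+(\x^T\W\x')^2$. Hence,
$$G_k-F_k\le\eta+J_k,\qquad\text{where }J_k=F_kG_k-(\x^T\W\x')^2.$$
The number $J_k$ is the determinant of the Gram matrix of $\W^{1/2}\x$ and $\W^{1/2}\x'$, whose trace is at most $2G_k$. For $w=(\e_{i_k}+\e_j)/2$, formula \eqref{eDecomp} shows that $\x\x^T+\x'\x'^T$ differs from $2\Sig(w)$ by a matrix of rank one, and that $\tr(\W\Sig(w))\le m$. The smaller eigenvalue of the Gram matrix is therefore at most $2m$. Thus $J_k\le4m(G_k-m)$ if $G_k\ge2m$, and $J_k\le G_k^2$ if $m\le G_k\le2m$. In both cases, $J_k\le4mG_k-3m^2$.

The average of the $G_k$ is at least $\tr\W/n=\nu$. If $m\le\nu$, we obtain
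$$\bar F\ge(1-4m)\nu+3m^2-\eta\ge\nu-\tfrac43\nu^2-\eta.$$
If $m>\nu$, the same bound follows from $F_k\ge(G_k-\eta)/(1+G_k)\ge(\nu-\eta)/(1+\nu)$. Finally, $n\bar F=\tr(\W\Sb)=p+tn\nu$, so
$$t\ge1-\frac43\nu-\frac{\alpha^2+\eta}\nu=1-\frac{373}{150}\alpha.$$
The claim follows from $\M(\xi_e)\succeq t(1-\alpha^2/100)\M(\xi)$ and $\alpha\le2/5$.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item Step 1 can be done by bisection, as it suffices that $(1-\delta)n\nu\le\tr\W\le n\nu$ for $\delta=1/(120n)$. By concavity, such a $t$ misses $\Psi$ by at most $\delta p/(1-\delta)\le\frac12\log(1+\eta)$, so the number of exchanges has the same order. The second part of the proof, with $\tr\W/n$ in place of $\nu$, still gives the constant $5/2$.

\item The exact designs in Theorems \ref{tMain}--\ref{tAlg} keep the covariate marginal of $\xi$. They need not keep its treatment marginal, and they may use points outside its support.
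\end{itemize}

\section{Examples}
\label{sExamples}

In all the examples, $\ab(i)=\e_i$.

\begin{example}\label{exNonProd}
Let $v=2$ and $\lambda_1>\lambda_2$, and let four units have the covariate values $-1,1,0,0$. Suppose that $\tau_2-\tau_1$ and $\beta$ are of interest. Take any product design with positive treatment weights. Slightly increase the share of treatment 1 in the first two units, and decrease it by the same amount in the last two. The treatment weights do not change and the information matrix remains diagonal, but the information on $\beta$ increases. Therefore, no product design is $A$- or $D$-optimal for these units.

The example also shows that in Lemma 1 of \cite{Rosa19}, which compares a design with the product of its marginals, the covariate marginal has to be weighted by the $\lambda_i$. This is harmless if the covariates can be chosen freely, but the weighted marginal is not available if they are prescribed.
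\end{example}

\begin{example}\label{exTrial}
Consider a trial with $n=1000$ patients, $v=3$ treatments and $q=20$ covariates. For any covariate values, variances, system of interest and information function, Theorem \ref{tMain} provides an exact design with efficiency at least $0.719$ relative to the optimal approximate design. Theorem \ref{tFew} improves this to $0.745$. By Proposition \ref{pOutliers}, no rounding factor above $0.859$ can be guaranteed.
\end{example}

\begin{example}\label{exA}
For freely chosen design points, the loss of $A$-efficiency is only $O(p/n)$ (\cite{NST}). With prescribed covariates, the order $n^{-1/2}$ cannot be improved even for $A$-optimality. Let $v=3$ and $\lambda=(1,1,1/n)^T$, and let $g(1)=1$ and $g(k)=0$ for $k>1$, so that $p=4$. Suppose that we wish to estimate $\tau_2-\tau_1$, $\tau_3-\tau_1$ and $\beta$.

Let an exact design give treatment $j$ to the first unit and treatment $i$ to $r_i$ of the remaining units. The sum of the three variances is
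$$\frac2{r_1}+\frac1{r_2}+\frac n{r_3}+\frac1{\lambda_j}\Big(1+\frac1{r_j}\Big).$$
For large $n$, the Cauchy--Schwarz inequality shows that this is at least $1+(1+\sqrt3+\sqrt n)^2/(n-1)$. An approximate design can divide the first unit between treatments 1 and 2 in the ratio $r_1:r_2$, which reduces the last term to at most $1+1/(r_1+r_2)$. Optimizing over real $r_i$ then gives a sum of at most $1+(\sqrt{4+2\sqrt2}+\sqrt n)^2/(n-1)$. Since $1+\sqrt3-\sqrt{4+2\sqrt2}>0.118$, every exact design has $A$-efficiency at most $1-0.118/\sqrt n$ for large $n$.
\end{example}

\section{Discussion}

We showed that the approximate theory for model \eqref{eModel} is accurate as soon as the number of units is large relative to the number of parameters. By Theorem \ref{tMain}, $n\ge4p/\epsilon^2$ units suffice for efficiency $1-\epsilon$ under every information function. The size of the support of the approximate design plays no role, and neither do outlying covariates or extreme variance ratios.

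The proofs use the model only through the decomposition \eqref{eDecomp}, and some such structure is necessary. Suppose, for instance, that each treatment has its own slope and that the covariate is nonzero for a single unit. An approximate design can then estimate all the slopes, but no exact design can.

Some questions remain open. We do not know whether the factor $1-p/(32n)$ can be removed from Theorem \ref{tMain}, or whether the constants of Theorems \ref{tMain} and \ref{tFew} can be attained in polynomial time. For $\ab(i)=\e_i$, we have determined the worst-case loss asymptotically when $v=o(q)$ and up to a constant factor when $v=O(q)$. When $v$ is much larger than $q$, Theorem \ref{tMain} still applies, but we have no matching example.

\end{document}
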